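# The critical Robin coefficient for reachability in parabolic boundary control with box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-dimensional heat equation is controlled through the condition $y+\alpha^{-1}y_x=u$ with $|u|\le1$, and the dependence of exact reachability on $\alpha$ is studied. The reachable sets of a longer rod are shown to lie in those of a shorter one, for all final times, exactly when the first eigenvalues are ordered. Consider an even polynomial target with $|y_d(1)|<1$ and $y_d'(1)\neq0$ that admissible Dirichlet controls can reach. It has a critical coefficient $\alpha^*(T)$, which decreases strictly up to a time $T_c\le\infty$ and equals an explicit number $\alpha_0$ afterwards. For $T>T_c$, the optimal tracking value obeys a power law as $\alpha\uparrow\alpha_0$, with a constant independent of $T$. For Schittkowski's benchmark, $1.65<T_c<4$ and the exponent is $7/2$. Finally, for even polynomial targets, the least Robin amplitude agrees up to $O(\alpha^{-3/2}\ln\alpha)$ with the least Dirichlet amplitude on a rod of length $1+1/\alpha$.

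**AMS Subject Classification.** 49K20, 49N10, 93B03, 93B05

**Keywords.** heat equation, Robin boundary control, box constraints, reachability, minimal time, exponential moment problem

## 1 Introduction

We study the family of optimal control problems

$$J(\alpha,T):=\min\ \frac12\int_0^1\big(y(x,T)-y_d(x)\big)^2dx \tag{1.1}$$

governed by

$$y_t=y_{xx}\ \text{ in }(0,1)\times(0,T],\quad y_x(0,t)=0,\quad y(1,t)+\alpha^{-1}y_x(1,t)=u(t),\quad y(x,0)=0, \tag{1.2}$$

where a control is admissible if

$$|u(t)|\le1\quad\text{a.e. in }(0,T). \tag{1.3}$$

Here $0<\alpha\le\infty$, and $\alpha=\infty$ is the Dirichlet case. The set of final states of admissible controls is denoted by $R_\alpha(T)$. Thus $J(\alpha,T)=0$ if and only if $y_d\in R_\alpha(T)$.

Dhamo and Tröltzsch [4] examined Schittkowski's example [12], in which $y_d=(1-x^2)/2$ and $T=1.58$. They proved that the target is missed for $\alpha\le1$. Their computations suggested that it is reached for every $\alpha>1$, but reachability was not proved for any $\alpha$. This leads us to ask what a change of $\alpha$ is worth in terms of time, control amplitude and length of the rod. In particular, when can more time make up for a smaller coefficient?

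Without (1.3), reachability is well understood; see [5, 11] for the moment method, [7, 10] for descriptions by holomorphic functions, and [6] for the cost in small time. Minimal times under control constraints are studied in [8, 9]. The Robin approximation of Dirichlet conditions is analysed in [1, 2, 3], without an exact terminal condition. We are not aware of a description of the sets $R_\alpha(T)$ as functions of $\alpha$.

In Section 3, we prove that inclusions between such sets are decided by the first eigenvalues. In Section 4, we describe the critical coefficient for the polynomial targets specified in the abstract. If it becomes constant at a finite time $T_c$, we also find the leading term of $J(\alpha,T)$ just below it, for $T>T_c$.

Section 5 treats Schittkowski's target. The threshold $\alpha=1$ suggested in [4] is wrong for $T=1.58$, where the true value lies in $(1,3)$. It is right for all $T\ge4$, and then the target is reached even at $\alpha=1$. In Section 6, we show that the least Robin amplitude for a nonzero even polynomial converges to the Dirichlet one at exactly first order.

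## 2 Some known results on the moment problem

The eigenvalues of (1.2) are $\lambda_n=\mu_n^2$, where

$$\mu_n+\arctan(\mu_n/\alpha)=(n-\tfrac12)\pi,\qquad (n-1)\pi<\mu_n\le(n-\tfrac12)\pi. \tag{2.1}$$

A hat denotes the Laplace transform. For bounded controls on $(0,\infty)$,

$$\hat y(x,z)=\frac{\cosh(x\sqrt z)}{D_\alpha(z)}\,\hat u(z),\qquad D_\alpha(z)=\cosh\sqrt z+\frac{\sqrt z}{\alpha}\sinh\sqrt z=\prod_{n\ge1}\Big(1+\frac z{\lambda_n}\Big). \tag{2.2}$$

In particular, $\sum1/\lambda_n=1/2+1/\alpha$. On a rod of another length, the same formula for $\hat y$ holds with the product over its eigenvalues. The maximum principle gives

$$|y(x,t)|\le\|u\|_\infty\big(1-e^{-\lambda_1t}\cos(\mu_1x)\big). \tag{2.3}$$

Final states have smooth even extensions across $x=0$, so a reachable polynomial is even. From now on, $y_d$ is an even polynomial. Put

$$Y(x,s)=\sum_{j\ge0}\frac{(-s)^j}{j!}\,y_d^{(2j)}(x),\qquad P_\alpha(s)=Y(1,s)+\alpha^{-1}Y_x(1,s).$$

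The polynomial $Y(x,T-t)$ solves the heat equation with control $P_\alpha(T-t)$ and equals $y_d$ at $t=T$.

Given $u$, set $v(s)=u(T-s)$ for $s<T$, $v(s)=0$ for $s>T$, and $W=v-P_\alpha$. The coefficient of $y(\cdot,T)-y_d$ with respect to the normalized eigenfunction $e_n$ is $-e_n'(1)\hat W(\lambda_n)$. Hence $y_d$ is reached if and only if $\hat W(\lambda_n)=0$ for all $n$. For $\alpha<\infty$,

$$\|y(\cdot,T)-y_d\|_{L^2}^2=\alpha^2\sum_{n\ge1}c_n\hat W(\lambda_n)^2,\qquad c_n=e_n(1)^2=\frac{2\lambda_n}{\lambda_n+\alpha+\alpha^2}. \tag{2.4}$$

Let $\mathcal E$ be the space of finite real sums $\varphi(s)=\sum b_ne^{-\lambda_ns}$. We use the following classical estimate.

**Proposition 2.1** ([13]; see also [5]). *For fixed $\alpha$ and $r,\eta>0$, there is $C$ such that $|b_n|\le Ce^{\eta\lambda_n}\int_0^r|\varphi|$ for all $\varphi\in\mathcal E$ and all $n$.*

By translation and summation, for $0\le r<r'$ and $\eta>0$,

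$$|\varphi(z)|\le Ce^{-\lambda_1\operatorname{Re}z}\int_r^{r'}|\varphi|\,ds\qquad(\varphi\in\mathcal E,\ \operatorname{Re}z\ge r+\eta). \tag{2.5}$$

Let $M_\alpha(T)=M_\alpha(T;y_d)$ be the least value of $\|u\|_\infty$ among controls reaching $y_d$ at time $T$. By the Hahn–Banach theorem (cf. [8]), it is attained and

$$M_\alpha(T)=\sup_{0\ne\varphi\in\mathcal E}\frac{\int_0^\infty\varphi P_\alpha\,ds}{\int_0^T|\varphi|\,ds}\ \ge\ |P_\alpha(0)|. \tag{2.6}$$

For the inequality, take $\varphi=\pm e^{-\lambda_ns}$ and let $n\to\infty$.

By (2.5), $M_\alpha(T;\cdot)$ is finite, hence a norm. Also, for $0<T_0\le T<T'$,

$$M_\alpha(T')\le M_\alpha(T)\le\big(1+C(T'-T)\big)M_\alpha(T'),$$

with $C$ depending on $T_0$ and $\alpha$. So $M_\alpha$ is locally Lipschitz in $(T,y_d)$ on polynomials of bounded degree. If $y_d\ne0$, comparison with $u\equiv1$ shows that $M_\alpha(T)\to\infty$ as $T\downarrow0$. The minimal time

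$$T_\alpha:=\inf\{T:\ M_\alpha(T)\le1\}\in(0,\infty]$$

then satisfies $M_\alpha(T_\alpha)=1$ whenever it is finite.

## 3 Comparison of reachable sets

### 3.1 The comparison theorem

Consider (1.2), (1.3) on $(0,L)$, $L\ge1$, with the condition $y+\gamma^{-1}y_x=u$ at $x=L$. Let $\nu_n$ be the eigenvalues of this rod, and let $R_{\gamma,L}(T)$ consist of the restrictions of its final states to $(0,1)$.

We need an elementary fact. Products of this kind are familiar from the theory of diffusion hitting times [15].

**Lemma 3.1.** *If $0<p_n\le q_n$ and $\sum1/p_n<\infty$, then $\prod(1+z/q_n)/(1+z/p_n)$ is the Laplace transform of a probability measure on $[0,\infty)$.*

*Proof.* The $n$-th factor equals $\frac{p_n}{q_n}+\big(1-\frac{p_n}{q_n}\big)\frac{p_n}{p_n+z}$. It belongs to a nonnegative random variable with mean $1/p_n-1/q_n$. The sum of independent variables with these laws converges almost surely. ∎

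**Theorem 3.2.** *Let $\alpha,\gamma\in(0,\infty]$ and $L\ge1$. Then $R_{\gamma,L}(T)\subset R_\alpha(T)$ for all $T>0$ if and only if $\nu_1\le\lambda_1$.*

*Proof.* The number $\sqrt{\nu_n}$ solves $L\mu+\arctan(\mu/\gamma)=(n-\frac12)\pi$. By (2.1), $\nu_n\le\lambda_n$ is therefore equivalent to

$$L-1\ \ge\ \int_{1/\gamma}^{1/\alpha}\frac{dr}{1+\mu_n^2r^2}. \tag{3.1}$$

If $\gamma\le\alpha$, the integral is nonpositive. Otherwise it decreases with $n$. Hence $\nu_1\le\lambda_1$ implies $\nu_n\le\lambda_n$ for all $n$.

In that case, Lemma 3.1 gives a probability measure $\psi$ with $\hat\psi=D_\alpha/\prod(1+z/\nu_n)$. If $u$ is admissible for the long rod, then $\psi*u$ is admissible too. By (2.2), it generates in (1.2) the same state on $(0,1)$.

Now let $\nu_1>\lambda_1$. On the long rod, $u\equiv1$ gives $\|1-y(\cdot,T)\|_{L^2}\le\sqrt L\,e^{-\nu_1T}$. By (2.3), every element of $R_\alpha(T)$ has distance at least $ce^{-\lambda_1T}$ from the constant $1$. So the inclusion fails for large $T$. ∎

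### 3.2 Consequences for the least amplitude

Let $M_{\infty,L}(T)$ be the least Dirichlet amplitude needed to reach the polynomial $y_d$ on $(0,L)$. By scaling,

$$M_{\infty,L}(T;y_d)=M_\infty\big(T/L^2;\,y_d(L\,\cdot)\big). \tag{3.2}$$

Since (3.1) holds for $\gamma=\infty$ and $L=1+1/\alpha$, we obtain

$$M_\infty(T)\le M_\alpha(T)\le M_{\infty,1+1/\alpha}(T). \tag{3.3}$$

**Lemma 3.3.** *For $y_d\ne0$, the function $\alpha\mapsto M_\alpha(T)$ is continuous and strictly decreasing on $(0,\infty]$.*

*Proof.* Let $\alpha<\gamma$. A state with control $u_\alpha$ for the coefficient $\alpha$ has the control $u_\gamma=\frac\alpha\gamma u_\alpha+(1-\frac\alpha\gamma)y(1,\cdot)$ for the coefficient $\gamma$. With $\lambda_1,\mu_1$ belonging to $\alpha$, (2.3) yields

$$M_\gamma(T)\le\Big(1-\big(1-\tfrac\alpha\gamma\big)e^{-\lambda_1T}\cos\mu_1\Big)M_\alpha(T). \tag{3.4}$$

For finite $\gamma$, solving for $u_\alpha$ gives $M_\alpha(T)\le(2\gamma/\alpha-1)M_\gamma(T)$. Continuity at $\infty$ follows from (3.2) and (3.3). ∎

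Strict decrease in $T$ requires a condition.

**Lemma 3.4.** *If $M_\alpha(T)>|P_\alpha(0)|$, there are $c>0$ and $l\in\mathbb N$ such that $M_\alpha(T-\eta)\ge(1+c\eta^l)M_\alpha(T)$ for small $\eta>0$.*

*Proof.* Take a maximizing sequence in (2.6) with $\int_0^T|\varphi_j|=1$. By (2.5) and Montel's theorem, a subsequence converges locally uniformly in $\operatorname{Re}z>0$ to some $\varphi$. It has an exponentially decaying majorant on each $[r,\infty)$, $r>0$.

If $\varphi\equiv0$, then $\limsup\int\varphi_jP_\alpha\le|P_\alpha(0)|$, which is excluded. So analyticity gives $\int_{T-\eta}^T|\varphi|\ge c\eta^l$. It remains to pass to the limit in

$$\int_0^\infty\varphi_jP_\alpha\le M_\alpha(T-\eta)\Big(1-\int_{T-\eta}^T|\varphi_j|\Big).\qquad∎$$

## 4 The critical Robin coefficient

### 4.1 Dependence on the final time

**Assumption 4.1.** *The even polynomial $y_d$ satisfies $|y_d(1)|<1$ and $y_d'(1)<0$, and $T_D:=T_\infty$ is finite.*

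The case $y_d'(1)>0$ follows by changing signs. We define

$$\alpha_0=\frac{|y_d'(1)|}{1+y_d(1)},\qquad T_c=T_{\alpha_0}.$$

**Theorem 4.2.** *Let Assumption 4.1 hold. Then $T_D<T_c\le\infty$, and:*

1. *For $T\le T_D$, we have $y_d\notin R_\alpha(T)$ for every finite $\alpha$.*
2. *For $T>T_D$, there is $\alpha^*(T)\in[\alpha_0,\infty)$ such that $y_d\in R_\alpha(T)$ if and only if $\alpha\ge\alpha^*(T)$.*
3. *The function $\alpha^*$ is continuous, tends to $\infty$ as $T\downarrow T_D$, decreases strictly on $(T_D,T_c)$, and equals $\alpha_0$ for $T\ge T_c$.*

*Proof.* For $T\le T_D$ and finite $\alpha$, we have $M_\alpha(T)>M_\infty(T)\ge1$. This proves (1) and $T_D<T_c$.

The value $P_\alpha(0)=y_d(1)+y_d'(1)/\alpha$ equals $-1$ at $\alpha_0$ and lies in $(-1,1)$ for $\alpha_0<\alpha\le\infty$. Thus $M_{\alpha_0}\ge1$, and Lemma 3.4 implies

$$M_\alpha(T)<1\qquad\text{for }\alpha_0<\alpha\le\infty,\ T>T_\alpha. \tag{4.1}$$

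For $T>T_D$, Lemma 3.3 now gives a unique root $\alpha^*(T)\in[\alpha_0,\infty)$ of $M_\alpha(T)=1$. This proves (2). The root equals $\alpha_0$ exactly when $T\ge T_c$.

For fixed $\alpha$, each of the inequalities $M_\alpha(T)>1$ and $M_\alpha(T)<1$ persists under small changes of $T$. This gives the continuity of $\alpha^*$ and its divergence at $T_D$. Finally, let $T_D<T<T_c$ and $\alpha=\alpha^*(T)$. By (4.1), $M_\alpha(T')<1$ for all $T'>T$, so $\alpha^*(T')<\alpha$. ∎

### 4.2 The optimal value below the threshold

Assume now that $T>T_c$, and write $P=P_{\alpha_0}$. For an admissible control reaching $y_d$,

$$\int_0^\infty e^{-\lambda_ns}(1+P)\,ds=\int_0^\infty e^{-\lambda_ns}(1+v)\,ds>0 .$$

Letting $n\to\infty$, we find

$$1+P(s)=bs^m+O(s^{m+1})\qquad\text{with }b>0,\ m\ge1. \tag{4.2}$$

For bounded functions $w$ of compact support in $[0,\infty)$, put

$$Q(w)=\frac2\pi\int_0^\infty\hat w(\xi^2)^2\,d\xi=\iint\frac{w(s)w(r)}{\sqrt{\pi(s+r)}}\,ds\,dr,\qquad E_m=\inf\{Q(w):\ w(s)\ge1-s^m\text{ a.e.}\}.$$

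Every competitor satisfies $\hat w(\lambda)\ge\lambda^{-1}-m!\,\lambda^{-m-1}$, so $0<E_m<\infty$. For $m=1$, this bound and the choice $w=(1-s)_+$ give $16/(105\pi)\le E_1<1/5$.

**Theorem 4.3.** *Let Assumption 4.1 hold and let $T>T_c$. Put $\varepsilon=|y_d'(1)|(\alpha^{-1}-\alpha_0^{-1})$. Then, as $\alpha\uparrow\alpha_0$,*

$$J(\alpha,T)=\Big(\frac{\alpha_0^2E_m}{2}+o(1)\Big)\,\varepsilon^2\Big(\frac\varepsilon b\Big)^{3/(2m)}.$$

The difficulty is that $M_{\alpha_0}(T)=1$ for all $T\ge T_c$, so extra time creates no spare amplitude. The next lemma shows that spare amplitude does exist away from the final time.

**Lemma 4.4.** *If $T>T_c$, there is $s_0\in(0,T)$ with $-1<P\le0$ on $(0,s_0]$ and $M_{\alpha_0}\big(T-s_0;Y(\cdot,s_0)\big)<1$.*

*Proof.* Choose $s_1\in(0,T_c)$ such that $P$ is strictly increasing and nonpositive on $[0,s_1]$. Suppose the assertion is false. Take $r_j\downarrow0$ with $r_j<s_1/2$, and put $\delta_j=(1+P(r_j))/j$ for $j\ge2$.

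The target $Y(\cdot,r_j)$ has the polynomial $P(r_j+\cdot)$. So (2.6) provides $\varphi_j\in\mathcal E$ with

$$(1-\delta_j)\int_{r_j}^T|\varphi_j|\le\int_{r_j}^\infty\varphi_jP,\qquad\int_{s_1/2}^T|\varphi_j|=1 .$$

On $(r_j,s_1)$, we have $g_j:=|\varphi_j|-\varphi_jP\ge(1+P)|\varphi_j|\ge j\delta_j|\varphi_j|$. Therefore

$$\Big(1-\frac1j\Big)\int_{r_j}^{s_1}g_j+(1-\delta_j)\int_{s_1}^T|\varphi_j|\le\int_{s_1}^\infty\varphi_jP .$$

The right-hand side is bounded by (2.5). Hence $(\varphi_j)$ is bounded in $L^1(r,s_1)$ for each $r>0$. As in Lemma 3.4, a subsequence converges to a holomorphic function $\varphi$, and the normalization gives $\varphi\not\equiv0$. By Fatou's lemma, $g=|\varphi|-\varphi P$ is integrable on $(0,s_1)$, and

$$\int_0^{s_1}g+\int_{s_1}^T|\varphi|\le\int_{s_1}^\infty\varphi P. \tag{4.3}$$

Next, insert $\varphi_j(\cdot+\eta)$ into (2.6) at time $T_c$, where $0<\eta<s_1$. As $j\to\infty$, we get

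$$\int_{s_1}^\infty\varphi(s)P(s-\eta)\,ds\le\int_\eta^{s_1}\big(|\varphi(s)|-\varphi(s)P(s-\eta)\big)ds+\int_{s_1}^{T_c+\eta}|\varphi| .$$

The first integrand on the right is nonnegative. Where $\varphi>0$, it is at most $2\varphi\le2g$. Where $\varphi<0$, it is at most $g$, because $P$ increases.

By dominated convergence as $\eta\downarrow0$, the right-hand side of (4.3) is at most $\int_0^{s_1}g+\int_{s_1}^{T_c}|\varphi|$. Thus $\varphi=0$ on $(T_c,T)$, a contradiction. ∎

*Proof of Theorem 4.3.* Put $\sigma=(\varepsilon/b)^{1/m}$ and write $W(s)=\varepsilon w(s/\sigma)$. Then (2.4) becomes

$$\|y(\cdot,T)-y_d\|^2=\alpha^2\varepsilon^2\sigma^{3/2}Q_\alpha(w),\qquad Q_\alpha(w)=\sqrt\sigma\sum_nc_n\hat w(\sigma\lambda_n)^2 .$$

Here $c_n\le2$, and $c_n\to2$ uniformly for $\alpha$ near $\alpha_0$. Up to these weights, $Q_\alpha$ is a Riemann sum for $Q$ with mesh $\pi\sqrt\sigma$, by (2.1). For bounded $w$ of compact support, $|\hat w(\xi^2)|\le C/(1+\xi^2)$, so $Q_\alpha(w)\to Q(w)$.

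The constraint $v\ge-1$ reads $w\ge\ell_\alpha$, where

$$\ell_\alpha(s)=-\frac{1+P_\alpha(\sigma s)}\varepsilon=\frac{Y_x(1,\sigma s)}{y_d'(1)}-\frac{1+P(\sigma s)}{b\sigma^m}.$$

These polynomials have bounded degree and converge coefficientwise to $1-s^m$.

*Upper estimate.* Take $s_0$ from Lemma 4.4. On $(0,s_0/\sigma)$, we have $\ell_\alpha(s)\le C-cs^m$ with $c>0$. Let $w$ be a competitor for $E_m$. Choose $r_0$ with $\operatorname{supp}w\subset[0,r_0]$ and $cr_0^m\ge C$. For $\eta>0$, put $w_\eta=w+\eta\mathbf 1_{[0,r_0]}$. Then $w_\eta\ge\ell_\alpha$ on $(0,s_0/\sigma)$ for $\alpha$ near $\alpha_0$.

By Lemmas 4.4 and 3.3, for such $\alpha$ an admissible control reaches $Y(\cdot,s_0)$ at time $T-s_0$. Continue it by

$$v(s)=P_\alpha(s)+\varepsilon w_\eta(s/\sigma),\qquad0<s<s_0.$$

This continuation satisfies $-1\le v\le O(\varepsilon)$, so it is admissible. The final error is the response to $\varepsilon w_\eta(\cdot/\sigma)$ alone. Hence $2J\le\alpha^2\varepsilon^2\sigma^{3/2}Q_\alpha(w_\eta)$. Let $\alpha\uparrow\alpha_0$, then $\eta\downarrow0$, and take the infimum over $w$.

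*Lower estimate.* Let $w_\alpha$ belong to an optimal control. Then $w_\alpha\ge\ell_\alpha$ on all of $(0,\infty)$, and $Q_\alpha(w_\alpha)$ is bounded by the upper estimate. Choose a sequence along which it tends to its lower limit $E$. We must show $E_m\le E$.

Fix $\lambda>0$. At least $c\sigma^{-1/2}$ of the numbers $\sigma\lambda_n$ lie in $[\lambda/2,\lambda]$, so $|\hat w_\alpha|\le C$ at one of them. Since $|w_\alpha|\le w_\alpha+2|\ell_\alpha|$, it follows that

$$\int_0^\infty e^{-\lambda s}|w_\alpha|\,ds\le C(\lambda). \tag{4.4}$$

By Montel's theorem, a subsequence of $\hat w_\alpha$ converges locally uniformly on $(0,\infty)$ to some $f$. Put

$$F(\eta)=\frac2\pi\int_0^\infty f(\xi^2+\eta)^2d\xi=\frac1\pi\int_\eta^\infty\frac{f(\lambda)^2}{\sqrt{\lambda-\eta}}\,d\lambda .$$

Convergence of the Riemann sums on compact intervals gives $F(0)\le E$.

Fix $\eta\in(0,1)$. Define $\tilde w_\alpha(r+\eta)=e^{-\eta r}w_\alpha(r)$ for $0<r<1/\sigma$, and $\tilde w_\alpha=0$ elsewhere. Put $\chi_\eta=\mathbf 1_{(0,\eta)}+\eta\mathbf 1_{(0,2)}$. Uniformly in $r\ge0$,

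$$e^{-\eta r}\ell_\alpha(r)\ \to\ e^{-\eta r}(1-r^m)\ \ge\ 1-(r+\eta)^m+\eta^m-\eta\mathbf 1_{\{r<1\}} .$$

So $\tilde w_\alpha+\chi_\eta$ is a competitor for $E_m$ when $\alpha$ is near $\alpha_0$. By (4.4), the transform of $\tilde w_\alpha$ is bounded by $C(\eta)e^{-\eta\lambda}$ and tends to $e^{-\eta\lambda}f(\lambda+\eta)$. Consequently,

$$\sqrt{E_m}\le\sqrt{F(\eta)}+\sqrt{Q(\chi_\eta)},$$

and $Q(\chi_\eta)\to0$ as $\eta\downarrow0$.

Finally, the mean of $F$ over $(0,\delta)$ is the integral of $f^2/\pi$ against the weight $\frac2\delta\big(\sqrt\lambda-\sqrt{(\lambda-\delta)_+}\big)$. This weight is at most $2\lambda^{-1/2}$ and tends to $\lambda^{-1/2}$ as $\delta\downarrow0$. Hence $\liminf_{\eta\downarrow0}F(\eta)\le F(0)$, and $E_m\le E$. ∎

**Remark 4.5.** If $m=1$, the conclusions of Lemma 4.4 survive small changes of $y_d$ among even polynomials of bounded degree, with $\alpha_0$ changed accordingly. So $T_c$ stays finite. By the next section, Theorem 4.3 therefore applies to a nonempty open set of even polynomials in each even degree $\ge2$.

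## 5 Verification of reachability

### 5.1 A filter that cancels prescribed modes

We use an infinite cascade of the two-impulse filters known from posicast control [14]. Let $\kappa_j>0$ and $0<\theta<1$. Put

$$\vartheta=\pi\sqrt\theta,\qquad q_j=\theta/j^2,\qquad a_j=\kappa_j^{-1}\ln(1/q_j).$$

**Lemma 5.1.** *Suppose $\sum a_j\le A<\infty$. The convolution $k$ of all measures $(\delta_0-q_j\delta_{a_j})/(1-q_j)$ is supported in $[0,A]$ and has mass $1$. Its total variation is at most $\sinh\vartheta/\sin\vartheta$. Moreover, $\hat k(z)=\hat\rho(z)\prod(1+z/\kappa_j)$ for a probability measure $\rho$ on $[0,A]$.*

*Proof.* Since $\sum q_j<\infty$, the convolution converges in total variation. The product formula for the sine gives, with $I$ running over finite index sets,

$$k=\frac{\vartheta}{\sin\vartheta}\sum_I(-1)^{|I|}\Big(\prod_{j\in I}q_j\Big)\delta_{\sum_{j\in I}a_j},\qquad\sum_{|I|=r}\ \prod_{j\in I}q_j=\frac{\vartheta^{2r}}{(2r+1)!}. \tag{5.1}$$

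This yields the bound on the variation. The transform of the $j$-th factor is $1+z/\kappa_j$ times that of the probability density $\kappa_je^{-\kappa_jt}/(1-q_j)$ on $[0,a_j]$. Let $\rho$ be the convolution of these densities. ∎

Put $H(t)=k((-\infty,t])$, so that $H(t)-1=-k((t,\infty))$. Separating odd and even $|I|$ in (5.1), we obtain

$$-\Sigma_0\le H(t)-1\le\Sigma_1\quad(t\ge0),\qquad H(t)-1\le\Sigma_3\quad(t\ge a:=\max_ja_j), \tag{5.2}$$

where

$$\Sigma_0=\frac{\sinh\vartheta+\sin\vartheta-2\vartheta}{2\sin\vartheta},\qquad\Sigma_1=\frac{\sinh\vartheta-\sin\vartheta}{2\sin\vartheta},\qquad\Sigma_3=\Sigma_1-\frac{\vartheta^3}{6\sin\vartheta}.$$

### 5.2 Application to Schittkowski's target

Let $y_d=(1-x^2)/2$. Then $P_\alpha(s)=s-1/\alpha$ and $\alpha_0=b=m=1$.

**Construction of a control.** Take $\kappa_j=\lambda_{j+1}>j^2\pi^2$. Since $2\pi^{-2}\sum j^{-2}\ln j<0.19$,

$$\sum_ja_j\le\Big(\frac12+\frac1\alpha-\frac1{\lambda_1}\Big)\ln\frac1\theta+0.19. \tag{5.3}$$

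Let $A$ be at least as large as this bound, and put

$$G(t)=\int_{-\infty}^tH,\qquad d=\sum_j\frac{q_ja_j}{1-q_j},\qquad K=\hat k(-\lambda_1)=\prod_j\Big(1-\frac{q_j(e^{\lambda_1a_j}-1)}{1-q_j}\Big).$$

The first moment of $k$ is $-d$, so $G(t)=t+d$ for $t\ge A$. With $B=\sum q_j/(1-q_j)=(1-\vartheta\cot\vartheta)/2$, we have

$$0\le d\le aB,\qquad1-B(e^{\lambda_1a}-1)\le K\le1. \tag{5.4}$$

Let $k_0,H_0,K_0$ be the corresponding objects for $\theta=1/200$, and let $A_0$ be the bound (5.3) for that value. Define

$$u(t)=0.99\,H_0(t)-hH(t-\tau)-G(t-\tau),\qquad T=\tau+A,$$

$$h=0.99+\frac1\alpha-A-d,\qquad\tau=\frac1{\lambda_1}\ln\frac{0.99\,K_0}{K\,(h-1/\lambda_1)} .$$

We use the two parameter sets in Table 1. Its bounds follow from (5.2)–(5.4). For every filter involved, $a=a_1$, because $a_j\le\ln(4/\theta)/(4\pi^2)<a_1$ for $j\ge2$. In both cases, $0.99\le K_0\le1$ and $0\le H_0\le1.01$.

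| | $\alpha=1$ | $\alpha=3$ |
|---|---|---|
| $\lambda_1,\ \lambda_2$ (rounded) | 0.74017, 11.7349 | 1.42196, 14.5067 |
| $\theta,\ A$ | 1/9, 0.52 | 1/4, 0.371 |
| upper bounds for $\sum a_j,\ a,\ A_0$ | 0.518, 0.1873, 0.98 | 0.371, 0.0956, 0.88 |
| upper bounds for $\Sigma_0,\ \Sigma_1$ | 0.0122, 0.2214 | 0.08, 0.651 |
| range of $h$ | [1.4329, 1.47] | [0.9045, 0.9524] |
| lower bound for $K$ | 0.97 | 0.92 |
| range of $\tau$ | [2.8, 3.42] | [0.96, 1.18] |

*Table 1: Parameters of the two controls.*

**Verification of the terminal condition.** Since $\tau>A_0$, the function $Z(t)=u(t)-P_\alpha(T-t)$ on $\mathbb R$ vanishes for $t>T$. In the sense of distributions,

$$Z''=0.99\,k_0'-hk'(\cdot-\tau)-k(\cdot-\tau).$$

Hence, for $\lambda>0$,

$$\lambda^2e^{\lambda T}\hat W(\lambda)=\lambda^2\int_{\mathbb R}e^{\lambda t}Z\,dt=-0.99\,\lambda\hat k_0(-\lambda)+e^{\lambda\tau}(h\lambda-1)\hat k(-\lambda).$$

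This vanishes at $\lambda_n$, $n\ge2$, by Lemma 5.1, and at $\lambda_1$ by the choice of $\tau$. Thus $y(\cdot,T)=y_d$.

**Verification of (1.3).** As $H,G\ge0$, we have $u\le0.99H_0<1$. Moreover, $u\ge0$ on $[0,\tau)$. For $0\le r\le A$,

$$G(r)-r-d=\int_r^A(1-H)\le\Sigma_0(A-r),$$

and therefore

$$1+u(\tau+r)\ge1-\frac1\alpha+(1-\Sigma_0)(A-r)-h\big(H(r)-1\big).$$

For $\alpha=3$, the right-hand side is at least $\frac23-0.9524\cdot0.651>0$. For $\alpha=1$, we have $\Sigma_3<0.0004$, and there are three cases:

- For $r<a$, it is at least $0.9878\cdot0.3327-1.47\cdot0.2214>0$.
- For $a\le r<0.518$, it is at least $0.9878\cdot0.002-1.47\cdot0.0004>0$.
- For $r\ge0.518$, it is nonnegative, since $H(r)=1$.

Both controls are admissible. Hence $T_c=T_1\le3.94$ and $T_D\le T_3<1.56$. In particular, Assumption 4.1 holds.

**A lower bound for $T_c$.** Let $\alpha=1$, $T=1.65$ and $r=0.265$. Take

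$$\varphi(s)=e^{-\lambda_1(s-r)}-e^{-\lambda_2(s-r)},\qquad v=\operatorname{sign}\varphi\ \text{ on }(0,T).$$

This is a one-switch control of the type used in [4]. It gives $\lambda\hat W(\lambda)=2e^{-\lambda r}-e^{-\lambda T}-1/\lambda$, which is below $-0.002$ at $\lambda_1$ and above $0.003$ at $\lambda_2$. Therefore

$$\int_0^T|\varphi|-\int_0^\infty\varphi P_1=e^{\lambda_1r}\hat W(\lambda_1)-e^{\lambda_2r}\hat W(\lambda_2)<0,$$

and $M_1(1.65)>1$ by (2.6). Together with Theorems 4.2 and 4.3, these estimates prove the following result.

**Theorem 5.2.** *For $y_d=(1-x^2)/2$, we have $1.65<T_c<4$ and $1<\alpha^*(1.58)<3$. For $T\ge T_c$, the target is reachable under (1.3) if and only if $\alpha\ge1$. For $T>T_c$,*

$$J(\alpha,T)=\big(\tfrac12E_1+o(1)\big)(1-\alpha)^{7/2}\qquad(\alpha\uparrow1).$$

**Remark 5.3.** This confirms reachability in the computations of [4, Section 6] for $\alpha=10$, $\alpha=10^4$ and the Dirichlet case. Our bounds do not decide the values $10/9$, $10/8$ and $2$, which were also tested there at $T=1.58$.

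## 6 Application - The Dirichlet limit

In diffusion theory, a Robin condition is often replaced by a Dirichlet condition at the extrapolation distance $1/\alpha$. We show that this rule gives the correct first-order term for the least amplitude.

**Theorem 6.1.** *Let $y_d\ne0$ be an even polynomial and $T>0$. As $\alpha\to\infty$,*

$$0\le M_{\infty,1+1/\alpha}(T)-M_\alpha(T)\le C\alpha^{-3/2}\ln\alpha. \tag{6.1}$$

*Moreover, $\alpha\big(M_\alpha(T)-M_\infty(T)\big)$ has a finite limit, which is at least $\frac\pi2e^{-\pi^2T/4}M_\infty(T)>0$.*

*Proof.* The first inequality is (3.3). For the second, we transfer a Robin control to a slightly longer Dirichlet rod. For large $\alpha$, put

$$N=\lceil\alpha^{3/4}\rceil\le\frac\alpha2,\qquad L=1+\frac{\arctan(\mu_N/\alpha)}{\mu_N},\qquad\omega_i=\frac{(i-\frac12)\pi}L .$$

Then $0\le1+1/\alpha-L\le\mu_N^2/(3\alpha^3)=O(\alpha^{-3/2})$, and the $\omega_i^2$ are the eigenvalues of that rod.

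Delete $\omega_N,\omega_{2N},\dots$. We claim that the $n$-th remaining number is at least $\mu_n$. For $i<N$, we have $\omega_i\ge\mu_i$ by (2.1), because $\arctan(\mu/\alpha)/\mu$ decreases. If $jN<i<(j+1)N$ with $j\ge1$, then $\omega_i$ has rank $i-j$ and $i\le j\alpha$. Hence

$$\omega_i\ge(i-\tfrac12)\pi\,(1-1/\alpha)\ge(i-j-\tfrac12)\pi\ge\mu_{i-j}.$$

By Lemma 3.1, there is a probability measure $\psi$ with $\hat\psi=\prod_{N\nmid i}(1+z/\omega_i^2)/D_\alpha$.

Apply Lemma 5.1 to $\kappa_j=\omega_{jN}^2\ge j^2N^2$, with $\theta=\alpha^{-\beta}$ for a fixed $\beta\ge2$. We may take $A=O(\alpha^{-3/2}\ln\alpha)$, and $k$ has variation $1+O(\theta)$.

Let $u$ reach $y_d$ in (1.2) with amplitude $M_\alpha(T)$. Continue it by $P_\alpha(T-t)$ on $(T,T+A)$, where its state is then $y=Y(x,T-t)$. By (2.2), the Dirichlet control $k*\psi*u$ at $x=L$ generates the state $\rho*y$ on $(0,1)$. At time $T+A$, this state is the even polynomial

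$$p(x)=\int Y(x,r-A)\,d\rho(r)=y_d(x)+O(A).$$

By analyticity in $x$, the state equals $p$ on all of $(0,L)$. Thus

$$M_{\infty,L}(T+A;p)\le(1+C\theta)\max\Big\{M_\alpha(T),\ \max_{[-A,0]}|P_\alpha|\Big\}. \tag{6.2}$$

By (2.6), $\max_{[-A,0]}|P_\alpha|\le M_\alpha(T)+CA$, uniformly in $\alpha\ge1$. Now (6.1) follows from (3.2) and the local Lipschitz continuity of $M_\infty$.

It remains to find the limit. By (2.6) and (3.2), $M_{\infty,L}(T)$ is the supremum of the functions

$$L\ \mapsto\ \frac{\int_0^\infty\varphi(s)Y(L,L^2s)\,ds}{\int_0^{T/L^2}|\varphi|\,ds},$$

taken over Dirichlet exponential sums with $\int_0^{T/2}|\varphi|=1$. By (2.5) and Cauchy's estimate, these sums are uniformly bounded and uniformly Lipschitz near $T$, and each of their moments is uniformly bounded. So the displayed functions have uniformly Lipschitz derivatives near $L=1$.

Hence $M_{\infty,L}(T)+CL^2$ is convex near $L=1$ for a suitable $C$, and $M_{\infty,L}(T)$ has a finite right derivative there. By (6.1), this derivative is the required limit. Its lower bound follows from (3.4) with $\gamma=\infty$, since $\alpha\cos\mu_1=\mu_1\sin\mu_1\to\pi/2$. ∎

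For constant targets, the first-order term of the minimal time is explicit.

**Corollary 6.2.** *Let $y_d$ be a constant in $(0,1)$. Then $T_D=T_\infty$ is finite and, as $\alpha\to\infty$,*

$$T_\alpha=T_D\Big(1+\frac2\alpha\Big)+O(\alpha^{-3/2}\ln\alpha).$$

*Proof.* With $\kappa_j=\lambda_j$ in Lemma 5.1, the control $y_dH$ reaches $y_d$, by the calculation in Section 5.2. It is admissible for small $\theta$, so all minimal times are finite. By (3.2) and (3.3), $T_\alpha\le(1+1/\alpha)^2T_D$.

Next, apply (6.2) with $T=T_\alpha$. Here $p=P_\alpha=y_d$, so

$$M_\infty\big((T_\alpha+A)/L^2\big)\le1+C\alpha^{-\beta}.$$

Lemma 3.4 gives $M_\infty(T_D-\alpha^{-2})\ge1+c\alpha^{-2l}$. Choosing $\beta=2l+1$, we obtain $T_\alpha\ge L^2(T_D-\alpha^{-2})-A$ for large $\alpha$. The estimates for $L$ and $A$ complete the proof. ∎
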